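# The Critical Resample Size for Bootstrapping Leave-One-Out Single-Index Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how large a resample drawn with replacement can be before its repeated observations destroy a leave-one-out kernel estimator of a single-index model. The estimators are untrimmed global minimizers, the regressors are continuous, and the kernel $K$ is symmetric and log-concave. Let $\kappa=\int K^2/(2K(0)-\int K^2)$. For the least-squares estimator of Ichimura (1993), the $m$-out-of-$n$ bootstrap estimate is consistent in every identified model satisfying mild density and moment conditions if and only if $\lim m/n\le\min\{\kappa,\log 2\}$. For the estimator of Klein and Spady (1993), with choice probabilities bounded away from zero and one and the likelihood clipped at a sufficiently small level, the critical value is $\kappa$. Above the critical value, with bounded regressors, a jointly selected bandwidth collapses, and the fixed-bandwidth estimate diverges in models with a weak signal. The ordinary bootstrap of the least-squares estimator diverges whenever the partial $R^2$ of the normalized regressor is below $1-2/e$.

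JEL Classification: C14, C15

KEYWORDS: Single-index model, $m$-out-of-$n$ bootstrap, ties, cross-validation, log-concave kernel

## 1 Introduction

The estimators of Ichimura (1993) and Klein and Spady (1993) choose index coefficients so that each response is well predicted by a kernel smooth of the other responses. Goh (2009) selects the bandwidth of such an estimator by recomputing it on resamples of size $m$, drawn with replacement from the $n$ observations. In his construction the smoother omits only the draw being predicted. One coefficient is normalized to one, and the others range over all of $\mathbb R^d$.

These features interact. The smoother may still see a copy of the response it is predicting. Inflating the free coefficients shrinks the effective bandwidth, so the minimization can exploit such copies even when the nominal bandwidth is fixed. The cost is a noisier fit at points without copies and the loss of the normalized regressor. This paper asks how large $m$ can be before that trade becomes profitable.

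The question also arises when coefficients and bandwidth are chosen together, as proposed by Härdle et al. (1993) and implemented by Hayfield and Racine (2008). For symmetric log-concave kernels, and under the conditions of Section 3, the answer is a critical fraction $m/n$ that depends only on the kernel and the criterion. For least squares it lies between $1/3$ and $\log 2$, so the ordinary bootstrap always exceeds it.

The closest earlier result is due to Silverman (1986, §3.4.3). He showed that least-squares cross-validation of a density estimator degenerates at bandwidth zero when tied pairs are too numerous, and his threshold is $\kappa$ up to the convention for counting pairs. Żychaluk and Patil (2008) give a remedy. That criterion is linear in the kernel, so ties contribute one explicit term. A Nadaraya-Watson smoother is a ratio, and the analogous calculation describes it only when the window holds many observations. The main work here is to treat windows with a bounded number of observations. It turns out that they lower the threshold in just one way, through the nearest-neighbour limit of least squares.

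The constant $\log 2$ also appears in Hall and Samworth's (2005) study of bagged nearest-neighbour classifiers, where it is likewise the fraction at which a given observation is resampled with probability one half. Binder and Schumacher (2008) observed that tuning within bootstrap samples favours complex models. Bagged cross-validation avoids ties by sampling without replacement (Hall and Robinson, 2009; Barreiro-Ures et al., 2021). The bootstrap failures in Abadie and Imbens (2008), Cattaneo et al. (2014) and Cattaneo et al. (2026) are errors in the asymptotic variance. In the failure found here, the bootstrap estimate does not approach the parameter at all. I know of no earlier sharp threshold for this.

Section 2 defines the estimators, and Section 3 states the results. Section 4 evaluates the constants, and Section 5 concludes. Proofs are in the appendix.

## 2 Setup

Let $Z_l=(X_l,Y_l)$, $l=1,\dots,n$, be a random sample with $X\in\mathbb R^{d+1}$, $d\ge1$, and

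$$E[Y|X]=G_0(X^\top\beta(\theta_0)),\qquad \beta(\theta)\equiv(1,\theta^\top)^\top .$$

Put $v(\theta)\equiv\beta(\theta)/\|\beta(\theta)\|$ and $v_0\equiv v(\theta_0)$. For $v$ in the unit sphere $\mathbb S^d$, let $f_v$ be the density of $v^\top X$. Let $F_{v,u}$ be the law of $Y$ given $v^\top X=u$, and $g_v(u)$ its mean.

The resample is $(X_i^*,Y_i^*)=Z_{I_i}$, $i=1,\dots,m$, where the $I_i$ are independent and uniform on $\{1,\dots,n\}$. Throughout,

$$m\to\infty,\qquad m\le n,\qquad m/n\to\alpha\in[0,1].$$

For $d_{ij}\equiv|v^\top(X_i^*-X_j^*)|$ and $h>0$, define

$$W_{ij}\equiv\frac{K(d_{ij}/h)}{\sum_{l\ne i}K(d_{il}/h)},\qquad
S_m^*(v,h)\equiv\frac1m\sum_{i=1}^m\rho\Big(Y_i^*,\sum_{j\ne i}W_{ij}Y_j^*\Big).$$

A denominator can vanish only if $K$ has bounded support. In that event the weight is shared equally among the draws $j\neq i$ nearest to draw $i$. There is no trimming, as in Goh's simulations. Two criteria are considered:

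- **Case LS:** $\rho(y,t)=(y-t)^2$.
- **Case KS:** $\rho(y,t)=-y\log(t\vee\epsilon)-(1-y)\log((1-t)\vee\epsilon)$, for a fixed $\epsilon>0$.

Let $h_m\to0$ and $mh_m\to\infty$. The *fixed-bandwidth estimator* $\hat\theta_m^*$ minimizes

$$S_m^*\big(v(\theta),\,h_m/\|\beta(\theta)\|\big)\quad\text{over }\theta\in\mathbb R^d.$$

This is the usual criterion with index $X^\top\beta(\theta)$ and bandwidth $h_m$. The *joint estimator* $(\tilde v_m^*,\tilde h_m^*)$ minimizes $S_m^*$ over $\mathbb S^d\times(0,\infty)$. Minimization up to $o_p(1)$ is enough in both cases.

Probabilities refer to sample and resample together, and are outer probabilities where necessary. An event whose probability tends to one also has bootstrap probability tending to one in probability.

## 3 Main Results

**Assumption 1 (Data-generating process).**

1. $(X,Y)$ has a density with respect to the product of Lebesgue measure and a $\sigma$-finite measure $\nu$.
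2. $E\|X\|<\infty$ and $\sup_v\|f_v\|_\infty<\infty$.
3. $\sup_xE[|Y|^3\mid X=x]<\infty$, and $Y$ is not a function of $X$.
4. In case KS, $Y\in\{0,1\}$ and $a\le G_0\le1-a$ for some $a\in(\epsilon,1/2)$.

**Assumption 2 (Identifiability).** For $v\ne\pm v_0$, $P[g_v(v^\top X)\ne E[Y|X]]>0$.

**Assumption 3 (Kernel function).** $K$ is a symmetric log-concave density.

No smoothness of the link or the design density is required, and the errors may be heteroskedastic. Define

$$k\equiv K/K(0),\qquad r\equiv\frac{\int K^2}{K(0)},\qquad\kappa\equiv\frac r{2-r}.$$

The proof of Lemma 3 shows that $r\in[1/2,1]$, so $\kappa\in[1/3,1]$. Let $H(F)$ be the expected loss from predicting $Y\sim F$ by its mean, and put

$$R(v)\equiv E[H(F_{v,v^\top X})],\qquad R_0\equiv R(v_0).$$

Both losses are strictly proper on the relevant range, so $R(v)>R_0>0$ for $v\ne\pm v_0$.

At bandwidths of order $1/m$ the resample is described by the following *local model*. Site $P_0=0$ has multiplicity $N_0\sim\mathrm{Poisson}(\alpha)$, which counts the other copies of the point being predicted. Independently, sites $P_j\in\mathbb R$ with multiplicities $N_j\geq1$, $j\ge1$, form a Poisson process. Sites of multiplicity $i$ have intensity $\lambda e^{-\alpha}\alpha^{i-1}/i!$. Set

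$$T\equiv\sum_{j\ge0}N_jk(P_j),\qquad w_j\equiv N_jk(P_j)/T.$$

If $T=0$, the nearest site with $j\ge1$ has weight one. For $\lambda=0$, all weight goes to site $0$ if $N_0\ge1$, and to one other site otherwise. With $Y_0,Y_1,\dots$ drawn independently from $F$, let

$$\Gamma(\lambda,F)\equiv E\Big[\rho\Big(Y_0,\sum_{j\ge0}w_jY_j\Big)\Big],\qquad\Gamma(\infty,F)\equiv H(F).$$

In case KS, $F$ is identified with its mean $p$. In case LS, $\Gamma(\lambda,F)=\Psi(\lambda)H(F)$, where

$$\Psi(\lambda)\equiv E\Big[(1-w_0)^2+\sum_{j\ge1}w_j^2\Big].$$

Finally, for $c\in[0,\infty]$ define

$$L(v,c)\equiv E\big[\Gamma\big(cf_v(v^\top X),F_{v,v^\top X}\big)\big],$$

so that $L(v,\infty)=R(v)$.

**Theorem 1 (Uniform Limit of the Criterion).** *Under Assumptions 1–3:*

1. $\sup_{v\in\mathbb S^d,\,h>0}|S_m^*(v,h)-E S_m^*(v,h)|\overset p\to0$.
2. *Let $v_n\to v$. If $\eta_n\to0$ and $m\eta_n\to c\in[0,\infty]$, then $ES_m^*(v_n,\eta_n)\to L(v,c)$. If $\eta_n\to\eta\in(0,\infty]$, then $\liminf ES_m^*(v_n,\eta_n)\ge R(v)$.*
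3. *$L$ is continuous on $\mathbb S^d\times[0,\infty]$.*

*Proof.* Appendix A.2.

Copies can therefore be exploited only if $\Gamma(\lambda,F)<H(F)$ for some $\lambda$. The next result determines when this happens.

**Theorem 2 (The Local Inequality).** *Let Assumption 3 hold, and put $D_\alpha\equiv(1-\alpha/\kappa)\int K^2$.*

1. *As $\lambda\to\infty$, $\lambda(\Psi(\lambda)-1)\to D_\alpha$. In case KS with $\epsilon<a$, $\lambda(\Gamma(\lambda,p)-H(p))\to D_\alpha/2$ uniformly in $p\in[a,1-a]$.*
2. *$\Psi(0)=2e^{-\alpha}$. Moreover, $\Psi(\lambda)\ge1$ for all $\lambda\ge0$ if and only if $\alpha\le\min\{\kappa,\log2\}$.*
3. *If $\alpha<\kappa$, there is $\epsilon_0=\epsilon_0(K,\alpha,a)>0$ such that, in case KS, $\Gamma(\lambda,p)\ge H(p)$ for all $\epsilon\le\epsilon_0$, $\lambda\ge0$ and $p\in[a,1-a]$.*

*Proof.* Appendix A.3.

The fixed-bandwidth estimator can reach bandwidths of order $1/m$ only by sending the first coordinate of $v(\theta)$ to zero. Accordingly, let

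$$R_\infty\equiv\min\{L(v,c):v_1=0,\ c\in[0,\infty]\}.$$

**Theorem 3 (Consistency or Divergence).** *Let Assumptions 1–3 hold. If $R_\infty>R_0$, then $\hat\theta_m^*\overset p\to\theta_0$. If $R_\infty<R_0$, then $mh_m/\|\beta(\hat\theta_m^*)\|=O_p(1)$, and in particular $\|\hat\theta_m^*\|\overset p\to\infty$.*

*Proof.* Appendix A.4.

Let $R_1\equiv\min_{v_1=0}R(v)$. In case LS, $1-R_0/R_1$ is the partial $R^2$ of the normalized regressor, measured against the best single index of the other regressors. Taking $c=0$ gives $R_\infty\le2e^{-\alpha}R_1$, and hence the following.

**Corollary 1 (The Ordinary Bootstrap).** *In case LS with $m=n$, under Assumptions 1–3, $\|\hat\theta_n^*\|\overset p\to\infty$ whenever $1-R_0/R_1<1-2/e\approx0.264$.*

To state the main result, let $G$ be bounded and strictly increasing, and let $\delta>0$ be small. Define the model $\mathcal M_\delta$ as follows:

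- In case LS, $Y=\delta G(X^\top\beta(\theta_0))+e$, with $e\sim N(0,1)$ independent of $X$.
- In case KS, $P[Y=1|X]=\frac12+\delta G(X^\top\beta(\theta_0))$.

Assumption 2 holds in these models because $(v^\top X,v_0^\top X)$ has a joint density for $v\neq\pm v_0$. Put

$$\alpha^*\equiv\min\{\kappa,\log2\}\ \text{ in case LS},\qquad\alpha^*\equiv\kappa\ \text{ in case KS}.$$

**Theorem 4 (The Critical Fraction).** *Let Assumptions 1–3 hold.*

1. *Suppose $\alpha\le\alpha^*$ in case LS, or $\alpha<\alpha^*$ and $\epsilon\le\epsilon_0$ in case KS. Then $\hat\theta_m^*\overset p\to\theta_0$ and $|v_0^\top\tilde v_m^*|\overset p\to1$.*
2. *Suppose $\alpha>\alpha^*$ and $X$ is bounded. Then $m\tilde h_m^*=O_p(1)$. In $\mathcal M_\delta$ with $\delta$ small enough, $\|\hat\theta_m^*\|\overset p\to\infty$ as well.*
3. *Suppose $\alpha>\alpha^*$, with $\alpha\le\log2$ in case LS or $\epsilon\le1/50$ in case KS. Let $X$ be uniform on $[0,1]^{d+1}$ and $\theta_0\ne0$. In $\mathcal M_\delta$ with $\delta$ small enough, there is a neighbourhood of $\{\pm v_0\}$ that $\tilde v_m^*$ avoids with probability tending to one.*

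*Proof.* Appendix A.5.

When $m^2/n\to0$, the resample is with probability tending to one an ordinary random sample of size $m$. Part 1 with $\alpha=0$ therefore covers the original estimators, and subsamples of any growing size drawn without replacement. The failures in parts 2 and 3 are thus caused by ties. They also show that, for the untrimmed criterion, an expansion at $m=n$ such as Goh's (2009, Theorem 3) can in general describe only a localized minimizer.

## 4 Numerical Illustrations

The values in this section come from closed forms, and no simulation is involved.

**Table 1: Critical values of $m/n$**

| Kernel | $r$ | Case LS | Case KS |
|---|---|---|---|
| Laplace | $1/2$ | $1/3$ | $1/3$ |
| Triangular, logistic | $2/3$ | $1/2$ | $1/2$ |
| Gaussian | $1/\sqrt2$ | $1/(2\sqrt2-1)\approx.547$ | $1/(2\sqrt2-1)$ |
| Quartic | $16/21$ | $8/13$ | $8/13$ |
| Epanechnikov | $4/5$ | $2/3$ | $2/3$ |
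| Uniform | $1$ | $\log2\approx.693$ | $1$ |

Goh's simulations use the quartic kernel with $m/n\le.208$, well below the critical value $8/13$.

Corollary 1 applies to quite ordinary models. Let $Y=1\{X_1-X_2+\sqrt2\,e>0\}$, where $X_1$, $X_2$ and $e$ are independent standard normal. The bivariate normal orthant formula gives

$$R_0=\frac{\arccos(1/2)}{2\pi},\qquad R_1=\frac{\arccos(1/4)}{2\pi},\qquad 1-\frac{R_0}{R_1}\approx.21.$$

The ordinary bootstrap of the least-squares estimator therefore diverges in this probit model, for every kernel and bandwidth sequence allowed here. The original estimator is consistent.

## 5 Conclusion

For untrimmed leave-one-out index estimators with symmetric log-concave kernels, resampling with replacement has an explicit critical fraction. In the least-squares case, under Assumptions 1–3, resampling a third of the data always preserves consistency. Resampling all of it fails in some models for every such kernel.

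The results concern the consistency of global minimizers. They do not establish distributional validity below the threshold, and they leave open the boundary $\alpha=\kappa$ in case KS. They also suggest a safeguard. By Theorem 1, consistency holds for every $\alpha$ if the search is confined to effective bandwidths $h\ge A_m/m$, where $A_m\to\infty$ and $A_m/m\to0$, provided that a vanishing bandwidth remains available at $v_0$.

## A Appendix

Write $k=e^{-\psi}$, where $\psi$ is even and convex with values in $[0,\infty]$ and $\psi(0)=0$. Then $k$ has exponential tails and at most two discontinuities. For $0<s<t$ with $\psi(s)<\infty$,

$$\psi(t)-\psi(s)\ge\max\{\psi(t-s),\ \psi(s)(t-s)/s\}.\tag{1}$$

The letter $C$ denotes generic constants.

### A.1 Lemmas

The first lemma is a one-dimensional bound on the column sums considered by Stone (1977).

**Lemma 1.** *For any configuration of between three and $m$ draws, $\sum_{i\ne j}W_{ij}\le2(1+\log m)$ for every $j$. Suppose also that all responses are bounded by $B\ge1$. Then deleting one draw, while keeping the factor $1/m$, changes $S_m^*(v,h)$ by at most $CB^2m^{-1}\log m$.*

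*Proof.* List the other draws lying weakly to the right of draw $j$ in order of their index values. If $i$ is the $s$th, then $j$ and the $s-1$ predecessors of $i$ all lie within $d_{ij}$ of $i$. Weights are nonincreasing in distance, so $W_{ij}\le1/s$. The same argument applies on the left.

If $W_{ij}<1$, deleting $j$ only renormalizes the other weights in row $i$. Hence the fit at $i$ moves by at most $2BW_{ij}$, a bound that is trivial if $W_{ij}=1$. On the relevant range $\rho$ is bounded by $CB^2$ and is $CB$-Lipschitz in its second argument. ∎

**Lemma 2.** *If the nearest other draw is at distance $s_1$, a draw at distance $s>s_1$ has weight at most $k((s-s_1)/h)$. The function $\Psi$ is continuous on $[0,\infty)$, and in case KS $\Gamma$ is continuous on $[0,\infty)\times[a,1-a]$.*

*Proof.* The bound follows from (1). Realize the sites as $P_j=Q_j/\lambda$, where $(Q_j)$ is the process with $\lambda=1$. Fix $\lambda_0>0$. Almost surely no $Q_j/\lambda_0$ is an endpoint of the support of $k$. The bound supplies a summable majorant, so $(w_j)$ is almost surely continuous in $\ell^1$ at $\lambda_0$. As $\lambda\downarrow0$, the same bound sends all weight to the nearest occupied site. Represent $Y_j=1\{\xi_j\le p\}$ with uniform $\xi_j$, and apply bounded convergence. ∎

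For the next lemma, define the following functions of $t\ge0$:

$$z\equiv\alpha e^{-t},\qquad x\equiv\alpha-z,\qquad y\equiv e^x-1,\qquad\phi\equiv e^{-x}=Ee^{-tN_0}.$$

With $M\equiv1+N_0$, let $q(t)\equiv Ee^{-tM}=e^{-t}\phi(t)$. Note that $\phi'=-z\phi=-\alpha q$. The Laplace functional of a Poisson process gives

$$Ee^{-tT}=\phi(t)e^{-\lambda\Lambda(t)},\qquad\Lambda(0)=0,\qquad\Lambda'(t)=\int k(u)\,q(tk(u))\,du.\tag{2}$$

Put $A(t)\equiv-t\Lambda''(t)/\Lambda'(t)$.

**Lemma 3.** *Let $\alpha\le\kappa$. For all $t>0$:*

1. $A(t)\ge1-\phi+tz$;
2. *if also $\alpha\le\log2$, then $A(t)\ge y+tz$.*

*Proof.* **Step 1: the use of log-concavity.** Let $V=k(\xi)$, where $\xi$ has density $K$. Then $EV=r$ and $\Lambda'(t)=E[q(tV)]/K(0)$.

The function $\ell(s)=\sup\{u:\psi(u)\le s\}$ is concave. Apart from a possible atom at one, $V$ has density $2K(0)\ell'(-\log v)$ on $(0,1)$, which is nondecreasing. Hence the law of $V$ is a mixture of uniform laws on intervals $[c,1]$, $0\le c\le1$. In particular, $r\ge1/2$.

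Since $\alpha\le\kappa$ means $r\ge2\alpha/(1+\alpha)$, it follows that

$$2r-1\ge\pi\equiv\max\{0,(3\alpha-1)/(1+\alpha)\}.$$

The lemma is trivial for $\alpha=0$, so assume $\alpha>0$.

**Step 2: removing the kernel.** Fix $t>0$ and $b>0$, and set

$$J(s)\equiv-sq'(s)-bq(s)=E[(sM-b)e^{-sM}],\qquad\bar J\equiv\frac1t\int_0^tJ(s)\,ds.$$

Then $A(t)\ge b$ if and only if $EJ(tV)\ge0$. We claim that a sufficient condition is

$$(1-\pi)\bar J+\pi J(t)\ge0.\tag{3}$$

We have $J(s)=q(s)\{s(1+z(s))-b\}$, and $s(1+z(s))$ is increasing. So $J$ changes sign once, from negative to positive. If $\bar J\ge0$, its average over every interval $[ct,t]$ is therefore nonnegative, and Step 1 gives the claim.

If $\bar J<0$, then (3) forces $J(t)\ge0$. Let $\sigma=2(J(t)-\bar J)/t>0$ and $J_0(s)=J(t)-\sigma(t-s)$. The difference $J-J_0$ vanishes at $t$ and integrates to zero over $[0,t]$. Differentiation gives

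$$J'(s)=E[Me^{-sM}]\,\{1+b-a_1(s)\},\qquad a_1(s)=s\Big(1+z(s)+\frac{z(s)}{1+z(s)}\Big).$$

Here $a_1'(s)\ge1-2sz(s)\ge1-2/e>0$. Thus $J'$ decreases while it is positive, and it remains negative afterwards.

It follows that $J-J_0$ first increases and then decreases. Since it vanishes at $t$, it is first nonpositive and then nonnegative on $[0,t]$. Its averages over $[ct,t]$ are consequently nonnegative, and

$$EJ(tV)\ge J_0(tr)=J(t)-2(1-r)(J(t)-\bar J)\ge(1-\pi)\bar J+\pi J(t)\ge0.$$

This proves the claim.

Using $\int_0^tq=(1-\phi)/\alpha$ and multiplying by $\alpha t/\phi$, condition (3) becomes

$$(1-\pi)\{(1-b)y-tz\}+\pi\,tz\,(t+tz-b)\ge0.\tag{4}$$

Below we use $\chi(s)\equiv(e^s-1)/s$, the identity $x/(tz)=\chi(t)$, and the bounds

$$x\le\alpha t,\qquad y'=e^x(\alpha-x)\le\alpha-(1-\alpha)y.\tag{5}$$

The second bound follows from $xe^x\ge y$.

**Step 3: part 1.** Take $b=1-\phi+tz$. After division by $tz$, the left side of (4) is

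$$(1-\pi)\{\chi(t)\chi(-x)-e^x\}+\pi(t-1+\phi).$$

Since $\chi(s)\ge e^{s/2}$, we have $\chi(t)\chi(-x)\ge1+(1-\alpha)t/2$. By (5), $e^x\le1+\alpha t$ and $t-1+\phi\ge(1-\alpha)t$. The expression is therefore at least

$$t\{(1-\pi)(1-3\alpha)/2+\pi(1-\alpha)\}.$$

This is zero for $\alpha\ge1/3$ and positive otherwise.

**Step 4: part 2.** Take $b=y+tz$. After division by $(1-\pi)tz$, condition (4) reads $D(t)\ge0$, where

$$D(t)\equiv\chi(t)\frac{(e^x-1)(2-e^x)}x-e^x+\frac{\max\{0,3\alpha-1\}}{2(1-\alpha)}(t-y).$$

We have $D(0+)=0$. By (5), $(t-y)'\ge(1-\alpha)e^x$. Using also $x'=z$ and $\chi(t)z=x/t$, we obtain

$$e^{-x}D'(t)\ge\chi'(t)b_1(x)-\frac xt\,b_2(x)+x-\frac{1-\alpha}2,\tag{6}$$

where

$$b_1(x)=\frac{3-2e^{-x}-e^x}x=\sum_{j\ge0}\frac{2(-1)^j-1}{(j+1)!}x^j,\qquad
b_2=-b_1-b_1'=\sum_{j\ge0}\frac{2j+3-2(-1)^j}{(j+2)!}x^j.$$

For $0\le x\le\log2<0.7$ we have $b_1\ge0$, and the series give

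$$b_1\ge1-\tfrac32x+\tfrac16x^2-\tfrac18x^3\ge1-\tfrac32x+\tfrac1{14}x^2,\qquad b_2\le\tfrac12+\tfrac76x+\tfrac3{10}x^2.$$

Moreover, $\chi'(t)\ge\frac12+\frac t3$. The inequality $(1-e^{-t})/t\le(1+e^{-t})/2$ gives $x/t\le\alpha-x/2$, and in particular $t\ge x/0.7$. On substitution in (6), the constant terms cancel:

$$\begin{aligned}
e^{-x}D'(t)&\ge x\Big\{\frac12+\frac x{28}+\frac{b_1(x)}{2.1}-\Big(0.7-\frac x2\Big)\Big(\frac76+\frac{3x}{10}\Big)\Big\}\\
&\ge x\,(0.15-0.31x+0.18x^2).
\end{aligned}$$

The last quadratic has negative discriminant. Hence $D'>0$ and $D\ge0$. ∎

### A.2 Proof of Theorem 1

**Part 1.** *Truncation.* In case LS, replace $Y$ by $Y1\{|Y|\le B\}$ with $B=\log^2m$. The discarded part $\xi$ has $E\xi^2\le C/B$. By Minkowski's and Jensen's inequalities and Lemma 1, this changes $\sqrt{S_m^*}$ by at most

$$C\Big(m^{-1}\log m\sum_i\xi_i^{*2}\Big)^{1/2}$$

uniformly in $(v,h)$. This bound tends to zero in $L^2$.

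The weights do not depend on the responses, so $\sup_{v,h}ES_m^*\le C$. It therefore suffices to treat the truncated responses. In both cases, deleting a draw now changes the criterion by at most $\Delta=Cm^{-1}\log^5m$.

*Concentration at one point.* Let $N_l$ be the number of times $Z_l$ is drawn. Since $E\sum N_l^2\le2m$, the event $\mathcal E=\{\sum N_l^2\le m^{5/4}\}$ has probability tending to one.

McDiarmid's (1989) inequality states that a function of independent variables with bounded differences $c_l$ deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum c_l^2)$. Apply it first to the $Z_l$ given $I=(I_i)$, with $c_l=2N_l\Delta$. Then apply it to $E[S_m^*|I]$ as a function of the $I_i$, with $c_i=2\Delta$. For large $m$ and every $(v,h)$, this gives

$$P\big[|S_m^*(v,h)-ES_m^*(v,h)|>2t,\ \mathcal E\big]\le4\exp(-t^2\sqrt m).\tag{7}$$

*Discretization.* We work on $\mathcal E\cap\{\max\|X_i^*\|\le m\}$, whose probability tends to one. For $s=1,\dots,m^9$, let $t_s=\sup\{t:\psi(t)\le s/m\}$. Then $t_1\ge1/(Cm)$ and $t_s\le Cm^8$.

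If $h\ge m^3$, every $\psi(d_{ij}/h)$ is at most $1/m$. Hence $S_m^*(v,h)=S_m^*(v,m^3)+O(B^2/m)$, and we may assume $h\le m^3$.

Let $\mathcal N$ be an $m^{-24}$-net of $\mathbb S^d\times(0,m^3]$ of size $m^{O(1)}$. Fix $(v^\circ,h^\circ)\in\mathcal N$, and write $d^\circ$ for the associated distances. Call an ordered triple $(i,j,l)$ of distinct original observations appearing in the resample *exceptional* if

$$|d_{ij}^\circ-d_{il}^\circ|\le m^{-5}\qquad\text{or}\qquad|d_{ij}^\circ-h^\circ t_s|\le m^{-14}\ \text{ for some }s.$$

By Assumption 1.2, a given triple is exceptional with probability at most $Cm^{-5}$. Disjoint triples are independent given $I$. So $Q$ disjoint exceptional triples exist with probability at most $(Cm^{-2})^Q$. For a large fixed $Q$, with probability tending to one this happens at no point of $\mathcal N$.

Delete all copies of the members of a maximal disjoint family of exceptional triples. At most $3Qm^{5/8}$ draws are removed, so the criterion changes by $o(1)$ uniformly. No exceptional triple remains.

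Now let $(v,h)$ be within $m^{-24}$ of $(v^\circ,h^\circ)$. In the reduced configuration, every $d_{ij}-ht_s$ has the same nonzero sign at the two parameter points. The distances from a given draw to distinct other observations keep their order and differ by at least $m^{-5}/2$. Each row $i$ falls into one of two cases.

- Suppose the nearest distance is below $ht_s$ for $s=\lfloor m^9/2\rfloor$. For each $j$, the two values of $\psi$ either differ by at most $1/m$ or both exceed $m^8$. The two weight vectors then differ by $O(1/m)$ in $\ell^1$.
- Otherwise, $\psi$ exceeds $m^8/3$ at the nearest distance, at both parameter points. Every other observation is farther away by a factor of at least $1+m^{-6}/4$. By (1), or by the convention for zero denominators, both weight vectors put all but $me^{-m^2/12}$ of their mass on copies of the same nearest observation.

Thus, with probability tending to one, $S_m^*(v,h)-S_m^*(v^\circ,h^\circ)=o(1)$ uniformly. Applying (7) along arbitrary deterministic sequences of such pairs shows that their expectations also differ by $o(1)$ uniformly. A union bound over $\mathcal N$ in (7) proves part 1.

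**Part 2.** Relabel the first draw as $Z_0$, and let $\hat g$ be its fitted value. Let $N_l$ now count occurrences among the other $m-1$ draws. By symmetry, $ES_m^*=E\rho(Y_0,\hat g)$. Jensen's inequality gives $E|\hat g|^3\le C$, so the loss is uniformly integrable. It suffices to find the limit law of $(Y_0,\hat g)$, and we may pass to subsequences.

Let $p_v(u,y)$ be the joint density of $(v^\top X,Y)$. Rotations act continuously on $L^1$, so $p_{v_n}\to p_v$ in $L^1$.

*Suppose $c_n\equiv m\eta_n\to c<\infty$.* Translations also act continuously on $L^1$. Along a subsequence, for almost every $u$, we therefore have $p_{v_n}(u,\cdot)\to p_v(u,\cdot)$ in $L^1(\nu)$ and

$$\int_{-\omega}^{\omega}\!\int|p_{v_n}(u+s/m,y)-p_v(u,y)|\,d\nu(y)\,ds\to0\quad\text{for every }\omega.$$

Fix such a $u$ with $f_v(u)>0$, and condition on $v_n^\top X_0=u$. The law of $N_0$ converges to Poisson$(\alpha)$. The number of other observations drawn exactly $i$ times, divided by $m$, converges in probability to $e^{-\alpha}\alpha^{i-1}/i!$. Indeed, this ratio has that limiting mean, and its variance is $O(1/m)$ by bounded differences.

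Put $s_l=m(v_n^\top X_l-u)$. By the Poisson approximation to binomial processes, the marked points $(s_l,N_l,Y_l)$ with $N_l\ge1$ and $|s_l|\le\omega$ converge in total variation to a Poisson process. The limit has the sites of the local model with $\lambda=f_v(u)$, carrying independent responses from $F_{v,u}$. It is independent of the limit of $(N_0,Y_0)$.

With probability tending to one as $n$ and then $\omega$ increase, some point lies within $\omega/2$ of the origin. On that event, Lemma 2 bounds the weight outside $[-\omega,\omega]$ by $\sum_{|s_l|>\omega}N_lk(s_l/(2c_n))$. The expectation of this sum is at most

$$C\int_{|s|>\omega}k\big(s/(2\sup_nc_n)\big)\,ds,$$

which vanishes as $\omega\to\infty$. Inside the window, the weights at bandwidth $c_n$ converge as in Lemma 2.

Hence $(Y_0,\hat g)$ converges in law to $(Y_0,\sum w_jY_j)$ in the local model with $\lambda=cf_v(u)$. Integrating over $u$ gives $L(v,c)$.

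*Suppose $m\eta_n\to\infty$ and $\eta_n\to\eta\in[0,\infty)$.* Given $v_n^\top X_0=u$ and the multiplicities, the sums

$$\frac1{m\eta_n}\sum_{l\ne0}N_lK\Big(\frac{v_n^\top X_l-u}{\eta_n}\Big)Y_l^s,\qquad s=0,1,$$

have variances at most $C\sum N_l^2/(m^2\eta_n)=o_p(1)$. Copies of $Z_0$ contribute $O_p(1/(m\eta_n))$.

Write $K_\eta=\eta^{-1}K(\cdot/\eta)$, and let $K_0*$ denote the identity. Up to a factor tending to one, the means of the sums are $K_{\eta_n}*(f_{v_n}g_{v_n}^s)(u)$. These functions converge in $L^1$ to $K_\eta*(f_vg_v^s)$. Along a subsequence, for $f_v$-almost every $u$, it follows that

$$\hat g\overset p\to\gamma(u)\equiv\frac{K_\eta*(f_vg_v)(u)}{K_\eta*f_v(u)}.$$

If $\eta_n\to\infty$, the same calculation with $k$ in place of $K$ and normalization by $m$ gives $\gamma\equiv EY$.

In each case the limit of the expected criterion is $E\rho(Y,\gamma(v^\top X))$. In case KS, $\gamma$ takes values in $[a,1-a]$, so the clipping is inactive. The limit is therefore at least $R(v)$, with equality for $\eta=0$.

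**Part 3.** Let $(v_j,c_j)\to(v,c)$. By part 2, we can choose $n_j\uparrow\infty$ and $\eta_j\to0$ such that $m(n_j)\eta_j\to c$ and the expected criterion at $(v_j,\eta_j)$ is within $1/j$ of $L(v_j,c_j)$. Applying part 2 along $(n_j)$ gives $L(v_j,c_j)\to L(v,c)$. ∎

### A.3 Proof of Theorem 2

**Part 1.** By the formulas for the mean and variance of Poisson sums, the following limits hold in $L^2$ as $\lambda\to\infty$:

$$\frac T\lambda\to\frac1{K(0)},\qquad\frac1\lambda\sum_{j\ge1}N_j^2k(P_j)^2\to(1+\alpha)\int k^2.$$

By (2), $P[T\le\lambda\Lambda(1)/2]\le e^{-\lambda\Lambda(1)/2}$. Since the weights are bounded by one, it follows that

$$\lambda Ew_0\to\alpha K(0),\qquad\lambda E\sum_{j\ge1}w_j^2\to(1+\alpha)\int K^2,$$

and that $Ew_0^2+E(\sum_{j\ge0}w_j^2)^{3/2}=O(\lambda^{-3/2})$. As $(1+\alpha)\int K^2-2\alpha K(0)=D_\alpha$, the assertion about $\Psi$ follows.

In case KS, uniformly in $p\in[a,1-a]$ and $t\in[0,1]$,

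$$\rho(Y_0,t)=\rho(Y_0,p)-\frac{(Y_0-p)(t-p)}{p(1-p)}+\frac{(Y_0-p)^2(t-p)^2}{2p^2(1-p)^2}+O(|t-p|^3).$$

Put $t=\sum w_jY_j$ and take expectations given the weights. Hoeffding's inequality bounds the expected remainder by $C(\sum w_j^2)^{3/2}$. Hence

$$\Gamma(\lambda,p)-H(p)=-Ew_0+\tfrac12E\sum_{j\ge1}w_j^2+O(\lambda^{-3/2}),$$

which gives the second limit.

**Part 2.** By definition, $\Psi(0)=2P[N_0=0]=2e^{-\alpha}$. Together with part 1, this proves necessity.

For sufficiency, let $\lambda>0$. Write $T^{-1}=\int_0^\infty e^{-tT}dt$ and $T^{-2}=\int_0^\infty te^{-tT}dt$ on $\{T>0\}$. We use Mecke's formula (Last and Penrose, 2018, Theorem 4.1): the expectation of a sum over Poisson points equals the integral, against the intensity, of the expected summand with one point added. Together with (2), it gives

$$Ew_0=-\int\phi'e^{-\lambda\Lambda}dt,\qquad Ew_0^2=\int t\phi''e^{-\lambda\Lambda}dt,$$

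$$E\sum_{j\ge1}w_j^2=e^{-\alpha-\lambda\Lambda(\infty)}-\lambda\int t\phi\Lambda''e^{-\lambda\Lambda}dt.$$

The first term in the last line is $P[T=0]$. Since $t\phi''+2\phi'=(t\phi'+\phi-1)'$, integration by parts yields

$$\Psi(\lambda)-1=(2e^{-\alpha}-1)e^{-\lambda\Lambda(\infty)}+\int_0^\infty\phi\,\{A(t)-y-tz\}\,\lambda\Lambda'e^{-\lambda\Lambda}\,dt.$$

For $\alpha\le\min\{\kappa,\log2\}$, both terms are nonnegative by Lemma 3.

**Part 3.** We first show that the unclipped expected loss strictly exceeds $H(p)$ for every finite $\lambda$. If $\lambda=0$ or $K$ has bounded support, then with positive probability all weight falls on responses different from $Y_0$. The expected loss is then infinite.

Suppose therefore that $\lambda>0$ and $K>0$ everywhere, so that $\Lambda(\infty)=\infty$. By Lemma 3,

$$\Big(\Lambda-\frac{t\Lambda'}\phi\Big)'=\frac{\Lambda'}\phi\{A(t)-(1-\phi+tz)\}\ge0.$$

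The term in braces is $\{(1+\alpha)r-2\alpha\}t+O(t^2)$, which is positive near zero because $\alpha<\kappa$. Hence $\phi/t>\Lambda'/\Lambda$ for all $t>0$.

Condition on $Y_0=1$, and let $T_1$ be the part of $T$ contributed by sites with response one. By thinning, $Ee^{-tT_1}=\phi e^{-p\lambda\Lambda}$. The fitted probability is $T_1/T$, and Frullani's integral gives

$$E\log\frac T{T_1}=\int_0^\infty\big(e^{-p\lambda\Lambda}-e^{-\lambda\Lambda}\big)\frac\phi t\,dt>\int_0^\infty\big(e^{-p\lambda s}-e^{-\lambda s}\big)\frac{ds}s=\log\frac1p.$$

The case $Y_0=0$ is symmetric, so the strict inequality is proved.

Now $\Gamma$ increases to the unclipped expected loss as $\epsilon\downarrow0$. Part 1 with $\epsilon=a/2$ provides $\lambda_0$ such that $\Gamma>H$ for all $\lambda\ge\lambda_0$ and $\epsilon\le a/2$. On the compact set $[0,\lambda_0]\times[a,1-a]$, the sets $\{\Gamma>H\}$ are open by Lemma 2. They increase as $\epsilon\downarrow0$ and cover the whole set, so one of them already does. ∎

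### A.4 Proof of Theorem 3

By Theorem 1.1, the criterion may be replaced by its expectation, denoted $\bar S_n(\theta)$. By Theorem 1.2, $\bar S_n(\theta_0)\to R_0$.

Any sequence $\theta_n$ has a subsequence along which $v(\theta_n)\to v$ and $mh_m/\|\beta(\theta_n)\|\to c$. Along it, $\bar S_n(\theta_n)\to L(v,c)$. If $v_1\ne0$, then $c=\infty$ and the limit is $R(v)$. Conversely, every pair $(v,c)$ with $v_1=0$ arises from $\theta_n=t_n(v_2,\dots,v_{d+1})^\top$, where $t_n\to\infty$ and $mh_m/t_n\to c$.

If $R_\infty>R_0$, a limit of at most $R_0$ forces $v=v_0$. Hence approximate minimizers converge to $\theta_0$.

If $R_\infty<R_0$, then $\limsup_n\inf_\theta\bar S_n(\theta)<R_0$, whereas every sequence with $c=\infty$ has limit at least $R_0$. Thus $P[mh_m/\|\beta(\hat\theta_m^*)\|\ge A_n]\to0$ for every $A_n\to\infty$. This is the stated tightness. ∎

### A.5 Proof of Theorem 4

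**Part 1.** Theorem 2 gives $L(v,c)\ge R(v)$ for all $(v,c)$. Hence $R_\infty\ge R_1>R_0$, and Theorem 3 applies.

For the joint estimator, Theorem 1.2 gives $\liminf ES_m^*(v_n,\eta_n)\ge R(v)$ whenever $v_n\to v$, for arbitrary bandwidths $\eta_n$. Also $ES_m^*(v_0,m^{-1/2})\to R_0$. Assumption 2 and Theorem 1.1 complete the argument.

**Part 2.** We first show that

$$\min_cL(v,c)<R(v)\quad\text{for every }v.\tag{8}$$

In case LS with $\alpha>\log2$, take $c=0$. In the remaining cases $\alpha>\kappa$, and we write

$$c\{L(v,c)-R(v)\}=\int_{\{f_v>0\}}cf_v(u)\{\Gamma(cf_v(u),F_{v,u})-H(F_{v,u})\}\,du.$$

The domain is bounded, and Theorem 2.1 shows that the integrand is uniformly bounded. As $c\to\infty$, it converges to $D_\alpha H(F_{v,u})$ in case LS and to $D_\alpha/2$ in case KS. Since $D_\alpha<0$, (8) follows.

By (8) at $v_0$, the minimum of the criterion is eventually below $R_0$ by a fixed amount, with probability tending to one. Every sequence with $m\eta_n\to\infty$ has lower limit at least $R_0$. As in Appendix A.4, $m\tilde h_m^*=O_p(1)$.

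Now consider $\mathcal M_\delta$, and write $L_\delta$ for its limit function. Let $F_0$ be $N(0,1)$ in case LS and Bernoulli$(1/2)$ in case KS. As $\delta\downarrow0$, we have $R_0\to H(F_0)$ and

$$L_\delta(v,c)\to L_0(v,c)\equiv E\,\Gamma(cf_v(v^\top X),F_0)\quad\text{uniformly in }(v,c).\tag{9}$$

In case LS this holds because $\Psi\le2$ and the conditional variances converge uniformly. In case KS it holds because $\Gamma$ is continuous on $[0,\infty]\times[a,1-a]$, by Lemma 2 and Theorem 2.1.

The proof of (8) applies to $L_0$ at any $v$ with $v_1=0$. Hence $R_\infty<R_0$ for small $\delta$, and Theorem 3 gives divergence.

**Part 3.** Let $\gamma_*=\min_{\lambda\in[0,\infty]}\Gamma(\lambda,F_0)$. Theorem 2 gives $\gamma_*<H(F_0)$. We also have $\Gamma(0,F_0)\ge H(F_0)$, because

$$2e^{-\alpha}\ge1\ \text{ in case LS},\qquad\tfrac12e^{-\alpha}\log(1/\epsilon)\ge\frac{\log50}{2e}>\log2\ \text{ in case KS}.$$

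Along a coordinate axis the index density is constant on its support, so $\min L_0=\gamma_*$.

Since $\theta_0\ne0$, $f_{v_0}$ is a convolution of at least two uniform densities. It is continuous with bounded support, so $f_{v_0}(v_0^\top X)$ takes arbitrarily small values with positive probability. Continuity of $\Gamma(\cdot,F_0)$ at zero then gives $L_0(v_0,c)>\gamma_*$ for each finite $c$. The same is true at $c=\infty$, and so $\min_cL_0(\pm v_0,c)>\min L_0$ by continuity in $c$.

By (9), this strict inequality persists for $L_\delta$ when $\delta$ is small. By Theorem 1.3, it extends to a closed neighbourhood of $\{\pm v_0\}$. Parts 1 and 2 of Theorem 1 then show that approximate minimizers avoid that neighbourhood with probability tending to one. ∎
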